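\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\ph}{\varphi}
\newcommand{\bla}{\boldsymbol \lambda}
\newcommand{\bal}{\boldsymbol \alpha}
\newcommand{\bz}{\boldsymbol \zeta}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theo}{Theorem}
\newtheorem{rema}{Remark}
\newtheorem{lemo}{Lemma}

\title{On large deviations of sums self-normalized by a general convex function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $W_n$ be the ratio of the arithmetic mean of $n$ i.i.d.\ random variables to their $u$-mean, where $u\ge 0$ is convex and vanishes only at the origin. When $u$ is a power greater than one, Shao's theorem gives the limit of $n^{-1}\ln \pr (W_n\ge z)$ without moment conditions. General $u$ were proposed by K.~Borovkov (2025). For every such $u$, every $z\in(0,1)$ and every distribution charging $(0,\infty)$, we find the upper limit of this sequence and a necessary and sufficient condition for its convergence. Shao's expression turns out to compete with the contribution of a single large jump. We then characterize, by an integral test, the pairs $(u,z)$ for which Shao's formula holds for all distributions. For instance, if $u(x)=|x|^{1+a/\ln\ln\ln |x|}$ for large $|x|$, with $a>0$, it does so if and only if $z<e^{-a}$. Under monotonicity and tail regularity assumptions and a moment condition on the left tail, we also obtain exact asymptotics in the single jump regime.

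\medskip
{\em AMS Mathematics Subject Classification:} 60F10, 60G50.

\medskip
{\em Key words and phrases:} self-normalized sums, convex normalizer, large deviations, single large jump, integral test, exact asymptotics.
\end{abstract}

\section{Introduction}
\label{Sect_1}

Let $X,X_1,X_2,\ldots$ be independent random variables with a common distribution such that $\pr(X>0)>0$. Let $u:\R\to[0,\infty)$ be a convex function that vanishes at the origin and nowhere else; we call such a function a {\em normalizer}. Writing $u_+^{-1}$ for the inverse of $u$ on $[0,\infty)$, put
\[
S_n:=\sum_{j=1}^n X_j,\qquad U_n:=\sum_{j=1}^n u(X_j),\qquad
W_n:=\frac{S_n}{n\,u_+^{-1}(U_n/n)},
\]
with $W_n:=\infty$ if $U_n=0$. Jensen's inequality gives $W_n\le 1$ when $U_n>0$. Throughout the paper, a level $z\in(0,1)$ is fixed, and our subject is the large deviation (LD) behavior of
\[
P_n:=\pr(W_n\ge z),\qquad n\to\infty .
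\]
Set $z^*:=\exn X/u_+^{-1}(\exn u(X))$ if $\exn u(X)<\infty$, and $z^*:=0$ otherwise. Let $u^*(c):=\sup_{x\ge0}(cx-u(x))$ and
\begin{align}
\label{J}
J_z:=\sup_{c\ge 0:\ u^*(c)<\infty}\ \inf_{t\ge0}\ \ln\exn\exp\bigl\{t\bigl(cX-z(u(X)+u^*(c))\bigr)\bigr\}.
\end{align}
In this notation, the theorem of Shao~\cite{Sh97} reads as follows.

\begin{theo}
\label{thm_Shao}
Let $u(x)=|x|^p/p$, $p>1$, and $z>z^*$. If $\exn X\ge0$ or $\exn|X|^p=\infty$, then
\begin{align}
\label{Shao}
\lim_{n\to\infty}\frac1n\ln P_n=J_z .
\end{align}
\end{theo}

The striking feature of this result is that the tails of $X$ are unrestricted. Dembo and Shao~\cite{DeSh98} extended it to random vectors, in the form of a partial LD principle, and saddlepoint approximations for $p=2$ were studied in~\cite{JiShZh04}. See~\cite{deLaSh09} for an account of the area and~\cite{JiLiWaZh26,MaMiWi23} for some recent directions.

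Borovkov~\cite{Bo25} interpreted~\eqref{Shao} as an LD statement for the bivariate random walk $(S_n,U_n)$, identified $-J_z$ as the infimum of its rate function over a planar set, and used this to study exact asymptotics. The statistic $W_n$ with a general normalizer is taken from Section~4 of that paper. It is suggested there, without proof, that $\{W_n\ge z\}$ is an LD event whenever $z>z^*$, and that it can be handled in the same way as for powers.

We ask which normalizers really make conditions on the distribution unnecessary, and what replaces~\eqref{Shao} for the other ones. We are not aware of earlier work on these questions. To describe the answers, consider the continuous non-decreasing function
\[
\ell(x):=u(x)/x,\qquad x>0 .
\]
If $\ell$ is bounded, then~\eqref{Shao} always holds, for a simple reason. Suppose that $\ell(x)\to\infty$ as $x\to\infty$, in which case we call $u$ {\em superlinear}. For all large $x$, say $x\ge x_0$, the equation $\ell(\beta)=z\ell(x)$ has a unique root $\beta=\beta(x)$. Define
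\begin{align}
\label{m}
m(x):=\frac{x}{z\beta(x)}\quad (x\ge x_0),\qquad m(x):=0\quad(x<x_0).
\end{align}
For $x\ge x_0$, the sample $(x,0,\ldots,0)$ of size $n$ has $W_n\ge z$ exactly when $n\le m(x)$. Finally, put
\begin{gather}
Y:=m(X),\qquad G(t):=\pr(Y\ge t),\notag\\
\label{gamma}
\ga:=\sup\{s\ge0:\exn e^{sY}<\infty\}=\liminf_{t\to\infty}\frac{-\ln G(t)}{t}\in[0,\infty].
\end{gather}
The choice of $x_0$ affects neither $\ga$ nor the values of $G(t)$ for large~$t$.

Our first result (Theorem~\ref{thm_log}) is that, for every superlinear $u$ and every distribution,
\[
\limsup_{n\to\infty}\frac1n\ln P_n=\max\{J_z,-\ga\}.
\]
The limit exists if and only if either $\ga\ge -J_z$ or the lower limit in~\eqref{gamma} is a limit. Moreover, $P_n$ decays exponentially fast if and only if $z>z^*$ and $\ga>0$. So self-normalization transfers Cram\'er's condition from $X$ to $m(X)$. For powers this goes unnoticed, because $m$ is then bounded. More generally, $m$ is bounded exactly when
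\begin{align}
\label{nabla}
\liminf_{x\to\infty}\frac{\ell(Kx)}{\ell(x)}>1\quad\mbox{for some }K>1,
\end{align}
which is the $\nabla_2$ condition of Orlicz space theory~\cite{RaRe91}. Under~\eqref{nabla}, relation~\eqref{Shao} can be obtained by truncation arguments of the kind used in~\cite{Sh97,DeSh98}. Our contribution concerns the remaining normalizers.

The second result (Theorem~\ref{thm_test}) states that, for a superlinear $u$ violating~\eqref{nabla}, formula~\eqref{Shao} holds for all distributions if and only if
\begin{align}
\label{test}
\int_{x_0}^\infty e^{-\de m(x)}\,\frac{dx}{x}<\infty\qquad\mbox{for every }\de>0 .
\end{align}
Thus the formula is universally valid for $|x|^p$, $p>1$, and also for $|x|$ and $|x|\ln(1+|x|)$, but it fails for some normalizers in between. For $u(x)=|x|^{1+a/\ln\ln\ln|x|}$ ($|x|$ large, $a>0$) it is universally valid precisely when $z<e^{-a}$. For the same $u$, any $z>e^{-a}$ and any $\ga\in(0,\infty)$, we exhibit a distribution with $P_n\sim Cne^{-\ga n}$ and $J_z<-\ga$.

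Section~\ref{Sect_2} reduces the problem to a family of half-planes and gives bounds that are uniform over this family. The reduction follows~\cite{Sh97,Bo25}. Section~\ref{Sect_3} deals with logarithmic asymptotics. Its main point is that, once the largest jump is known, only $O(\ln n)$ of the remote half-planes matter. The integral test is proved in Section~\ref{Sect_4}. Section~\ref{Sect_5} gives exact asymptotics under additional assumptions, and Section~\ref{Sect_6} contains the examples.

\section{Reduction to a family of half-planes}
\label{Sect_2}

Let $\bz:=(X,u(X))$, $\bZ_n:=(S_n,U_n)$ and $M_n:=\max_{j\le n}X_j$. As observed in~\cite{Bo25}, $\{W_n\ge z\}=\{\bZ_n/n\in C_z\}$, where
\[
C_z:=\{\bal=(\al_1,\al_2):\ \al_1\ge0,\ 0\le\al_2\le u(\al_1/z)\}.
\]
The rate function of $\bz$ is $\La(\bal):=\sup_{\bla\in\R^2}(\bla\bal^T-\ln\exn e^{\bla\bz^T})$, and $\La(B):=\inf_{\bal\in B}\La(\bal)$. We write $u'$ for the right derivative of $u$, and set $I:=-J_z$.

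Two classical facts will be used, neither of which needs moment assumptions. First, for i.i.d.\ real random variables $\xi_j$ (see e.g.~\cite{CePe11}),
\begin{align}
\label{Cramer}
\lim_{n\to\infty}\frac1n\ln\pr(\xi_1+\cdots+\xi_n\ge0)=\inf_{t\ge0}\ln\exn e^{t\xi_1}.
\end{align}
Second, for {\em compact\/} $B\subset\R^2$ (Section~6.1 in~\cite{DeZe98}),
\begin{align}
\label{compact}
\limsup_{n\to\infty}\frac1n\ln\pr(\bZ_n/n\in B)\le-\La(B).
\end{align}

\begin{lemo}
\label{lem_basic}
{\rm (i)} One has $I=\La(C_z)<\infty$ and $\liminf_{n} n^{-1}\ln P_n\ge -I$.

{\rm (ii)} For any $L>0$,
\[
\limsup_{n\to\infty}\frac1n\ln\pr(W_n\ge z,\ S_n\le Ln)\le-I .
\]
If $u$ is superlinear and $z>z^*$, then the left-hand side is strictly negative.
\end{lemo}

\noindent
{\em Proof.} (i) For $c\ge0$ with $u^*(c)<\infty$, let $j(c)$ be the infimum in~\eqref{J} and
\[
H_c:=\{\bal\in[0,\infty)^2:\ c\al_1\ge z(\al_2+u^*(c))\}.
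\]
For $v\ge0$ we have $cv\le u(v)+u^*(c)$, with equality at $c=u'(v)$. Hence $C_z=\bigcup_cH_c$. The inequality $cS_n\ge z(U_n+nu^*(c))$ implies $S_n\ge0$ (for $c=0$, because it forces $X_1=\cdots=X_n=0$), so it is equivalent to $\bZ_n/n\in H_c$. By~\eqref{Cramer}, $n^{-1}\ln\pr(\bZ_n/n\in H_c)\to j(c)$. This gives the lower bound for $P_n$.

Taking $\bla=t(c,-z)$, $t\ge0$, we get $\La(H_c)\ge-j(c)$. Conversely, let $E\subset\{\bZ_n/n\in H_c\}$ be an event of positive probability on which $\bZ_n$ is bounded. Then $\bal:=\exn(\bZ_n/n\,|\,E)\in H_c$, and Jensen's inequality gives $(\exn e^{\bla\bz^T})^n\ge\pr(E)e^{n\bla\bal^T}$ for all~$\bla$. So $\pr(E)\le e^{-n\La(H_c)}$. Exhausting $\{\bZ_n/n\in H_c\}$ by such events yields $j(c)\le-\La(H_c)$. Thus $I=\La(C_z)$.

If $v>0$ lies in the support of $X$ and $c=u'(v)$, then $cv-z(u(v)+u^*(c))=(1-z)cv>0$. The exponent in~\eqref{J} is then non-negative on a fixed event of positive probability, so $j(c)>-\infty$.

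(ii) The set $C_z\cap\{\al_1\le L\}$ is compact, so the first claim follows from~\eqref{compact}. Since $\La$ is lower semi-continuous, for the second one it suffices to show that $\La(\bal)>0$ at each $\bal\in C_z$. This will be so if, for some $\bla$, the variable $\xi=\bla\bz^T$ is bounded above and $\bla\bal^T>\exn\xi\ge-\infty$, because $t^{-1}\ln\exn e^{t\xi}\to\exn\xi$ as $t\downarrow0$. If $\al_2<\exn u(X)$, take $\bla=(0,-1)$. Otherwise $\exn u(X)<\infty$ and $\al_1\ge zu_+^{-1}(\exn u(X))>\exn X$, and we take $\bla=(1,-\theta)$ with a small $\theta>0$. \hfill$\Box$

\medskip

In the rest of this section $u$ is superlinear. The function
\[
h(b):=bu'(b)-u(b)=u^*(u'(b)),\qquad b>0,
\]
is non-decreasing. Since $u'(b)\ge\ell(b)\to\infty$ and $h(b)\ge vu'(b)-u(v)$ for each $v\ge0$,
\begin{align}
\label{h}
u'(b)/h(b)\to0\quad\mbox{and}\quad h(b)\to\infty\qquad\mbox{as }b\to\infty .
\end{align}
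Fix $b_0$ with $h(b_0)>0$. The right derivative of $\ell$ at $b$ is $h(b)/b^2$, so $\ell$ is strictly increasing on $[b_0,\infty)$. As $x_0$ in~\eqref{m} we take any number with $z\ell(x_0)>\ell(b_0)$. On $[x_0,\infty)$, the function $\beta$ is continuous and increases to infinity, and $b_0<\beta(x)<x$. Consequently, on that half-line $m$ is continuous, $m>1$, and $m(x)/x$ is decreasing. We will often use the fact that, $m$ being locally bounded, a large value of $m(x)$ forces both $x$ and $\beta(x)$ to be large. For $x\ge x_0$ and $t>0$,
\begin{align}
\label{gauge}
t^{-1}(x,u(x))\in C_z\ \Longleftrightarrow\ z\ell(x)\le\ell\Bigl(\frac{x}{zt}\Bigr)\ \Longleftrightarrow\ t\le m(x).
\end{align}

For $b\ge b_0$, introduce the linear form $\Phi_b$ and the concave function $\ph_b$ by
\[
\Phi_b(\bal):=\frac{u'(b)\al_1/z-\al_2}{h(b)},\qquad \ph_b(v):=\Phi_b(v,u(v)),\quad v\in\R .
\]
The line $\{\Phi_b=1\}$ touches the curve $\al_2=u(\al_1/z)$ at the point $(zb,u(b))$.

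\begin{lemo}
\label{lem_geom}
Let $b\ge b_0$ and $x\ge x_0$.

{\rm (i)} If $\Phi_b(\bal)\ge1$ and $\al_2\ge0$, then $\bal\in C_z$. If $\bal\in C_z$ and $\al_1\le zb$, then $\Phi_b(\bal)\ge\al_1/(zb)$.

{\rm (ii)} One has $\ph_b(x)\le m(x)$. If $b\ge\beta(x)$, then $\ph_b(x)\ge m(x)\beta(x)/b$. For $b=\beta(x)$, one has $\ph_b(x)=m(x)$ and $\ph_b\ge0$ on $[0,x]$.

{\rm (iii)} One has $\ph_b(v)\le vu'(b)/(zh(b))$ for all $v\in\R$, and $\ph_b\to0$ locally uniformly as $b\to\infty$.
\end{lemo}

\noindent
{\em Proof.} The first claim of (i) is the inclusion $H_{u'(b)}\subset C_z$. For the second, note that $\al_2\le u(\al_1/z)\le\ell(b)\al_1/z$ and $u'(b)-\ell(b)=h(b)/b$.

If $t:=\ph_b(x)>0$, then $t^{-1}(x,u(x))\in C_z$ by (i), and $t\le m(x)$ by~\eqref{gauge}. The lower bound in (ii) follows by applying (i) to the point $(x,u(x))/m(x)\in C_z$, whose first coordinate is $z\beta(x)$. The last claim of (ii) follows from these two bounds, concavity and $\ph_b(0)=0$. Part (iii) is immediate from $u\ge0$ and~\eqref{h}. \hfill$\Box$

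\medskip

Put $\widehat b:=S_n/(nz)$. On the event $\{W_n\ge z,\ M_n>0\}$ we have $u(M_n/n)\le u(M_n)/n\le U_n/n\le u(\widehat b)$. Together with Lemma~\ref{lem_geom}(i), this shows that on that event
\begin{align}
\label{key}
\frac{M_n}{n}\le\widehat b\le\frac{M_n}{z},\qquad\quad
\sum_{j=1}^n\ph_b(X_j)\ge \frac{n\widehat b}{b}\quad\mbox{for all }b\ge\max\{\widehat b,b_0\}.
\end{align}

The next lemma extracts from the value of $I$ the information we need about the distribution of~$X$.

\begin{lemo}
\label{lem_mgf}
Let $0<s<I$. Then
\begin{align}
\label{mgf}
\exn e^{s\ph_b(X)}\to1\qquad\mbox{as }b\to\infty,
\end{align}
and there is a $K_s<\infty$ such that
\begin{align}
\label{local}
\pr(Y\ge t,\ v\le X\le ev)\le K_se^{-st}\qquad\mbox{for all }t,v>0 .
\end{align}
\end{lemo}

\noindent
{\em Proof.} Let $A_b(t):=\ln\exn e^{t\ph_b(X)}$ and fix $s<s_1<s_2<I$. For $c=u'(b)$ we have $cX-z(u(X)+u^*(c))=zh(b)(\ph_b(X)-1)$. As $j(c)\le-I$, there is a $t_b\ge0$ with $A_b(t_b)\le t_b-s_2$. By Lemma~\ref{lem_geom}(iii),
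\[
\inf_{0\le t\le s_1}A_b(t)\ge\ln\exn e^{-s_1|\ph_b(X)|}\to0,\qquad b\to\infty,
\]
whereas $t_b\le s_1$ would give $A_b(t_b)\le s_1-s_2<0$. So $t_b>s_1$ for large $b$, and convexity yields $A_b(s_1)\le s_1A_b(t_b)/t_b\le s_1$. The variables $e^{s\ph_b(X)}$ with large $b$ are therefore uniformly integrable. They tend to one, which proves~\eqref{mgf}.

Now choose $\rho>1$ with $\rho s<I$, and $b_1\ge b_0$ such that $\exn e^{\rho s\ph_b(X)}\le2$ for $b\ge b_1$. By Lemma~\ref{lem_geom}(ii), for $b\ge b_1$ and $k\ge1$,
\[
\pr(Y\ge k,\ b/\rho\le\beta(X)\le b)\le\pr(\rho\ph_b(X)\ge k)\le2e^{-sk}.
\]
On the event $\{k\le Y<k+1,\ v\le X\le ev\}$, the value $\beta(X)=X/(zY)$ lies in a non-random interval whose end points have ratio at most $2e$. If $k$ is large, it also exceeds $b_1$. The possible values are thus covered by a number of intervals $[b/\rho,b]$, $b\ge b_1$, that depends on $\rho$ only. Summing over integers $k\ge\lfloor t\rfloor$ gives~\eqref{local} for large $t$, uniformly in $v$. Increasing $K_s$ takes care of the other~$t$. \hfill$\Box$

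\section{Logarithmic asymptotics}
\label{Sect_3}

We treat the two possible types of growth of $u$ separately.

\medskip
\noindent
{\bf Case 1:} $\ell_\infty:=\lim_{x\to\infty}\ell(x)<\infty$. If $\exn e^{tX}<\infty$ for some $t>0$, then $\pr(S_n>Ln)\le e^{-In}$ for a large enough $L$, and~\eqref{Shao} follows from Lemma~\ref{lem_basic}. Otherwise, take $c\in(z\ell_\infty,\ell_\infty)$. Then $u^*(c)<\infty$ and $cX-zu(X)\ge(c-z\ell_\infty)X$ on $\{X>0\}$, so that $j(c)=0$. Hence $I=0$, and~\eqref{Shao} follows from Lemma~\ref{lem_basic}(i).

\medskip
\noindent
{\bf Case 2:} $u$ is superlinear. We begin with the effect of one large jump.

\begin{lemo}
\label{lem_jump}
Let $\ep,R>0$. For all large enough $n$, the following holds: if $m(M_n)\ge(1+\ep)n$ and $\min_{j\le n}X_j\ge-R$, then $W_n\ge z$.
\end{lemo}

\noindent
{\em Proof.} Take $b=\beta(M_n)$. If $n$ is large, then so is $b$, and $\ph_b\ge-\ep$ on $[-R,0]$. By Lemma~\ref{lem_geom}(ii), $\ph_b\ge0$ on $[0,M_n]$ and $\ph_b(M_n)=m(M_n)$. Hence $\sum_{j\le n}\ph_b(X_j)\ge n$, and Lemma~\ref{lem_geom}(i) applies. \hfill$\Box$

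\medskip

In particular, for large $n$,
\begin{align}
\label{lower}
P_n\ge G((1+\ep)n)\,\pr(|X|\le R)^{n-1}.
\end{align}
The upper bound says that whatever the largest jump leaves to be done costs the other jumps the full rate~$I$.

\begin{lemo}
\label{lem_upper}
As $n\to\infty$, uniformly in $t\in(0,\infty]$,
\[
\pr(W_n\ge z,\ m(M_n)<t)\le e^{o(n)}\Bigl[e^{-In}+\exn\bigl(e^{-I(n-Y)^+};\,Y<t\bigr)\Bigr].
\]
\end{lemo}

\noindent
{\em Proof.} We may assume that $I>0$. Fix $\rho>1$ and put $s:=I/\rho$. By~\eqref{mgf}, there is an $L\ge x_0$ such that $\exn e^{s\ph_b(X)}\le\rho$ for $b\ge L$. The part of our event on which $S_n\le Ln$ is covered by Lemma~\ref{lem_basic}(ii).

On the remaining part, $M_n>L$ and $\widehat b>L$. Let $b$ be the integer power of $\rho$ lying in $[\widehat b,\rho\widehat b)$. By~\eqref{key}, $\sum_{j\le n}\ph_b(X_j)\ge n/\rho$ and $b\in\mathcal B(M_n)$, where
\[
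\mathcal B(x):=\{\rho^k:\ k\in\mathbb Z,\ \max\{L,x/n\}\le\rho^k\le\rho x/z\}.
\]
This set has at most $2+\ln(n/z)/\ln\rho$ elements, whatever the value of~$x$.

At the cost of a factor $n$, we may suppose that $M_n=X_1$. Given $X_1=x>L$, Lemma~\ref{lem_geom}(ii) shows that we must have $\sum_{j=2}^n\ph_b(X_j)\ge n/\rho-m(x)$ for some $b\in\mathcal B(x)$. For each such $b$, by the exponential Chebyshev inequality, this has probability at most
\[
\rho^n e^{-s(n/\rho-m(x))^+}\le\rho^n e^{In(1-\rho^{-2})}e^{-I(n-m(x))^+}.
\]
Sum over $b\in\mathcal B(x)$ and integrate over $\{x>L:m(x)<t\}$. As $\rho$ can be taken arbitrarily close to one, the lemma follows. \hfill$\Box$

\medskip

For $0<s<\min\{I,\ga\}$ we have $\exn e^{-I(n-Y)^+}\le e^{-sn}\exn e^{sY}$, the last expectation being finite. So Lemma~\ref{lem_upper} with $t=\infty$ gives $\limsup_n n^{-1}\ln P_n\le-\min\{I,\ga\}$, a bound that is trivial if the minimum is zero. The opposite inequality follows from Lemma~\ref{lem_basic}(i) and from~\eqref{lower} with $R\to\infty$, $\ep\to0$. The same two lower bounds show that the limit exists if $\ga\ge I$ or if $t^{-1}\ln G(t)\to-\ga$.

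Next let $\ga<I$ and $\ep\in(0,1)$. For any real $s<\ga$,
\[
\exn\bigl(e^{-I(n-Y)};\,Y<(1-\ep)n\bigr)\le e^{-I\ep n-s(1-\ep)n}\,\exn e^{sY}.
\]
Hence, by Lemma~\ref{lem_upper},
\begin{align}
\label{negl}
\limsup_{n\to\infty}\frac1n\ln\pr\bigl(W_n\ge z,\ m(M_n)<(1-\ep)n\bigr)\le-\ep I-(1-\ep)\ga<-\ga .
\end{align}
If $n^{-1}\ln P_n$ converges, then its limit is $-\ga$, and~\eqref{negl} forces $nG((1-\ep)n)\ge e^{-\ga n+o(n)}$. As $G$ is monotone and $\ep$ is arbitrary, $t^{-1}\ln G(t)\to-\ga$.

It remains to decide when the decay is exponential. If $z\le z^*$, then $\exn\bz$ is finite and lies in $C_z$, so $I=0$. Let $z>z^*$, $\ep\in(0,1)$ and $R\ge x_0$, and put $Y_j^R:=m(X_j)\ind_{\{X_j>R\}}$. By Lemma~\ref{lem_geom}(iii), there is an $L\ge b_0$ such that $\ph_b\le\ep$ on $(-\infty,R]$ for all $b\ge L$. On $\{W_n\ge z,\ S_n>Ln\}$, relation~\eqref{key} with $b=\widehat b$ and Lemma~\ref{lem_geom}(ii) give $n\le\ep n+\sum_{j\le n}Y_j^R$. In view of Lemma~\ref{lem_basic}(ii), there is a $\de>0$ such that
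\begin{align}
\label{sumY}
P_n\le\pr\Bigl(\sum_{j=1}^nY_j^R\ge(1-\ep)n\Bigr)+O(e^{-\de n}).
\end{align}
If $\ga>0$, take $s\in(0,\ga)$, $\ep=1/2$, and $R$ so large that $\exn e^{sY_1^R}\le e^{s/4}$. The probability on the right is then at most $e^{-sn/4}$.

We have established the following.

\begin{theo}
\label{thm_log}
Let $u$ be a normalizer, $z\in(0,1)$ and $\pr(X>0)>0$. If $\ell$ is bounded, then~\eqref{Shao} holds. If $u$ is superlinear, then\/$:$

\smallskip
{\rm (i)} $\displaystyle\limsup_{n\to\infty}n^{-1}\ln P_n=\max\{J_z,-\ga\};$

\smallskip
{\rm (ii)} the sequence $n^{-1}\ln P_n$ converges if and only if either $\ga\ge-J_z$ or $t^{-1}\ln G(t)\to-\ga$ as $t\to\infty;$ in particular, \eqref{Shao} holds if and only if $\ga\ge-J_z;$

\smallskip
{\rm (iii)} the upper limit in {\rm (i)} is negative if and only if $z>z^*$ and $\exn e^{s\,m(X)}<\infty$ for some $s>0$.
\end{theo}

\section{Normalizers that work for all distributions}
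\label{Sect_4}

First we check that a superlinear $u$ satisfies~\eqref{nabla} exactly when $m$ is bounded. If~\eqref{nabla} holds, then $\ell$ is unbounded, and iteration gives an integer $k$ such that $\ell(x/K^k)\le z\ell(x)$ for large $x$. So $\beta(x)\ge x/K^k$ and $m$ is bounded. Conversely, if $m\le K$, then $\beta(x)\ge x/K$ and $\ell(x/K)\le z\ell(x)$ for $x\ge x_0$.

Under~\eqref{nabla} we therefore have $\ga=\infty$ for every distribution, and~\eqref{Shao} holds by Theorem~\ref{thm_log}. It remains to consider superlinear $u$ with unbounded~$m$.

\medskip
\noindent
{\bf Case 1:} condition~\eqref{test} is met. We will show that $\ga\ge I$ for every distribution. Let $N_k$ be the number of integers $i$ such that $[e^i,e^{i+1}]$ meets the set
\[
D_k:=\{x\ge x_0:\ k\le m(x)<k+1\},\qquad k=1,2,\ldots
\]
As $m(x)/x$ is decreasing, for each such $i$ we have $m\le e^2(k+1)$ on $[e^{i+1},e^{i+2}]$. So the integral in~\eqref{test} is at least $N_ke^{-\de e^2(k+1)}$. Since $\de>0$ is arbitrary, $N_k\le e^{o(k)}$. For $0<s<I$, bound~\eqref{local} now gives
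\[
\pr(k\le Y<k+1)\le N_kK_se^{-sk}\le e^{-sk+o(k)}.
\]
Hence $\ga\ge I$, and~\eqref{Shao} holds.

\medskip
\noindent
{\bf Case 2:} the integral in~\eqref{test} diverges for some $\de>0$. Put $\sigma:=\de/3$. We will spread the large jumps over so many scales that no single half-plane captures a noticeable share of them.

\begin{lemo}
\label{lem_blocks}
For infinitely many $k$ there is a non-empty finite set $F_k\subset D_k$ such that
\[
\frac1{|F_k|}\sum_{v\in F_k}e^{\sigma\ph_b(v)}\le e^\sigma+2\qquad\mbox{for all }b\ge b_0 .
\]
\end{lemo}

\noindent
{\em Proof.} Let $r_k:=(k+1)/(1-z)$. Call a subset of $D_k$ {\em sparse\/} if $v'\ge r_kv$ for any two of its points $v<v'$. We claim that, for infinitely many $k$, there is a finite sparse set $F_k\subset D_k$ with $|F_k|\ge e^{\sigma(k+1)}$.

If $\liminf_{x\to\infty}m(x)<\infty$, then, $m$ being continuous and unbounded, $D_k$ is unbounded for all large $k$, and the claim is clear. If $m(x)\to\infty$, then the $D_k$ are bounded, the numbers $\nu_k:=\int_{D_k}dx/x$ are finite, and $\sum_k\nu_ke^{-\de k}=\infty$. Hence $\nu_k\ge e^{\de k/2}$ for infinitely many $k$. A maximal sparse subset of $D_k$ has at least $\nu_k/(2\ln r_k)$ points, and the claim follows.

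Next we show that, for each $b\ge b_0$, at most two points $v\in F_k$ have $\ph_b(v)\ge1$. Suppose there are three, $v_1<v_2<v_3$. For $v>0$ we can write $\ph_b(v)=v(p-q\ell(v))$ with $p,q>0$. From $\ph_b(v_1)\ge1$ we get $p\ge1/v_1$. From $\ph_b(v_2)\le m(v_2)<k+1$ we get
\[
q\ell(v_2)>p-\frac{k+1}{v_2}\ge p-\frac{1-z}{v_1}\ge zp .
\]
From $\ph_b(v_3)>0$ we get $q\ell(v_3)<p$. So $\ell(v_2)>z\ell(v_3)$, that is, $\beta(v_3)<v_2$. But then $m(v_3)>v_3/v_2\ge r_k>k+1$, a contradiction.

At the exceptional points, $\ph_b<k+1$. The average in question is therefore at most $e^\sigma+2e^{\sigma(k+1)}/|F_k|\le e^\sigma+2$. \hfill$\Box$

\medskip

Note that $\min F_k\to\infty$. From the indices in Lemma~\ref{lem_blocks}, choose $k_1<k_2<\cdots$ with $k_{i+1}\ge\exp\{k_i^3\}$ and $\min F_{k_{i+1}}>\max F_{k_i}$. Let the distribution of $X$ spread the mass $p_i:=k_i^{-1/2}$ uniformly over $F_{k_i}$, $i\ge1$, and put the remaining mass at the point~$-1$. Set $\theta:=1/(2u(b_0))$. We take $k_1$ so large that
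\[
1+(e^\sigma+2)\sum_ip_i\le e^{\sigma/2}\qquad\mbox{and}\qquad X-\theta u(X)\le-1\quad\mbox{a.s.}
\]
Since $\ph_b(-1)<0$, the lemma gives $\exn e^{\sigma\ph_b(X)}\le e^{\sigma/2}$ for all $b\ge b_0$.

Let $\bal\in C_z$. If $b:=\al_1/z\ge b_0$, then $\Phi_b(\bal)\ge1$, and so $\La(\bal)\ge\sigma-\sigma/2$. If $\al_1/z<b_0$, then $\al_1-\theta\al_2\ge-1/2$, and so $\La(\bal)=\infty$. Thus
\[
I=\La(C_z)\ge\sigma/2>0 .
\]

For $n=\lfloor k_i/2\rfloor$ we have $np_i\to\infty$. With probability tending to one, $M_n$ then lies in $\bigcup_{l\ge i}F_{k_l}$, so that $m(M_n)\ge2n$. By Lemma~\ref{lem_jump}, $P_n\to1$ along this subsequence. For $n=k_i^2$, on the other hand,
\[
\exn e^{-I(n-Y)^+}\le e^{-I(n-k_i-1)}+\sum_{l>i}p_l\le e^{-In+o(n)}+2e^{-n^{3/2}/2}.
\]
By Lemmas~\ref{lem_upper} and~\ref{lem_basic}(i), $n^{-1}\ln P_n\to-I$ along this second subsequence.

Putting the two cases together with Theorem~\ref{thm_log}, we arrive at the announced characterization.

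\begin{theo}
\label{thm_test}
For a normalizer $u$ and $z\in(0,1)$, the following are equivalent\/$:$

\smallskip
{\rm (a)} relation~\eqref{Shao} holds for every distribution with $\pr(X>0)>0;$

{\rm (b)} the sequence $n^{-1}\ln P_n$ converges for every such distribution\/$;$

{\rm (c)} $\ell$ is bounded, or~\eqref{nabla} holds, or $u$ is superlinear and~\eqref{test} holds.

\smallskip
\noindent
If {\rm (c)} fails, then there is a distribution on $[-1,\infty)$ for which
\[
\liminf_{n\to\infty}\frac1n\ln P_n=J_z<0\qquad\mbox{and}\qquad\limsup_{n\to\infty}P_n=1 .
\]
\end{theo}

\begin{rema}
\rm
By~\eqref{gauge}, $m(x)$ decreases as $z$ grows. So if (c) holds at some level, then it holds at all lower positive levels. Fast growth of $u$ does not ensure (c). Indeed, let $u$ have slope $c_i$ on $[v_i,v_{i+1}]$, where $v_{i+1}/v_i\to\infty$ and $c_{i+1}/c_i\to\infty$; such a function can grow arbitrarily fast. Then~\eqref{nabla} fails along $x=v_{i+1}/K$. Also $m(2v_i)\le2/z$ for large $i$, so $m\le 4/z$ on $[2v_i,4v_i]$, and~\eqref{test} fails for every~$z$.
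\end{rema}

\begin{rema}
\rm
Dinwoodie~\cite{Di91} showed that the bound~\eqref{compact} can fail for closed sets in $\R^3$. The argument in~\cite{Bo25} uses the assertion of~\cite{Mo14} that in $\R^2$ it holds for all closed sets, without any assumptions. In Case~2 above, $C_z$ is closed, $\La(C_z)>0$ and $\limsup_n\pr(\bZ_n/n\in C_z)=1$, so that assertion cannot be true in this generality. Our proofs use~\eqref{compact} for compact sets only. Formula~\eqref{Shao} for powers and $z\in(0,1)$ is unaffected, since powers $p>1$ satisfy~\eqref{nabla}.
\end{rema}

Formula~\eqref{Shao} may hold with $J_z=0$. It is therefore a separate question whether $z>z^*$ always makes $\{W_n\ge z\}$ a rare event. Under~\eqref{nabla} it does, by Theorem~\ref{thm_log}(iii).

Suppose that~\eqref{nabla} fails, so that $\limsup_{x\to\infty}\ell(x/n)/\ell(x)=1$ for every~$n$. Let $p_i$, $i\ge1$, be probabilities proportional to $2^{-i^2}$, and let $n_i:=2^{i^2+i}$. Choose $0<v_1<v_2<\cdots$ with $p_iu(v_i)\ge1$ and $\ell(v_i/n_i)\ge z\ell(v_i)$, and set $\pr(X=v_i):=p_i$. Then $\exn u(X)=\infty$, so $z^*=0$. Since $n_ip_i\to\infty$ and $n_i\sum_{l>i}p_l\to0$, we have $\pr(M_{n_i}=v_i)\to1$. On that event, with $n=n_i$,
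\[
\frac{U_n}n\le\frac{S_n}{n}\,\ell(v_i)\le\frac{S_n}{nz}\,\ell\Bigl(\frac{v_i}n\Bigr)\le u\Bigl(\frac{S_n}{nz}\Bigr),
\]
which means that $W_n\ge z$. This proves the next statement.

\begin{theo}
\label{thm_nabla}
Let $u$ be a normalizer and $z\in(0,1)$. One has $P_n\to0$ for every distribution with $\pr(X>0)>0$ and $z^*<z$ if and only if~\eqref{nabla} holds. In that case, \eqref{Shao} holds with $J_z<0$ for all these distributions.
\end{theo}

\section{Exact asymptotics in the single jump regime}
\label{Sect_5}

In this section we assume that $u$ is superlinear and that, for a suitable choice of $x_0$,
\begin{align}
\label{cond}
m\mbox{ is non-decreasing}\qquad\mbox{and}\qquad\exn(u(X);\,X<0)<\infty .
\end{align}
The first condition is met if $\ln\ell(e^y)$ is concave for large $y$. Put
\[
Q_n(t):=\pr(m(M_n)\ge t)=1-(1-G(t))^n .
\]

We start with a sharper version of~\eqref{lower}. Let
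\[
V_n:=\sum_{j=1}^n\bigl(|X_j|/z+u(X_j)\bigr)\ind_{\{X_j<0\}}.
\]
Since $u(x)\ge u(-1)|x|$ for $x\le-1$, we have $\exn V_1<\infty$. Fix $K>\exn V_1$. The indicators of $\{m(M_n)\ge t\}$ and $\{V_n\le Kn\}$ are non-decreasing functions of the independent variables $X_j$, and so are non-negatively correlated (Harris's inequality, see~\cite{EsPrWa67}). By the law of large numbers, uniformly in $t$,
\begin{align}
\label{Harris}
\pr(m(M_n)\ge t,\ V_n\le Kn)\ge(1-o(1))Q_n(t).
\end{align}
If $n$ is large and $m(M_n)\ge n$, then $b:=\beta(M_n)$ satisfies $u'(b)\ge1$, and Lemma~\ref{lem_geom}(ii) gives
\begin{align}
\label{loss}
\sum_{j=1}^n\ph_b(X_j)\ge m(M_n)-V_n\,\frac{u'(b)}{h(b)} .
\end{align}
Together with~\eqref{h}, \eqref{Harris} and Lemma~\ref{lem_geom}(i), this shows that, for every $\ep>0$,
\begin{align}
\label{lower2}
P_n\ge(1-o(1))Q_n((1+\ep)n).
\end{align}

\medskip
\noindent
{\bf Case 1:} $z>z^*$ and $Y$ has a regular heavy tail. Here we rely on two known forms of the single large jump principle. Let $\xi_j\ge0$ be i.i.d.\ with $T(t):=\pr(\xi_1\ge t)$, let $y>0$ be fixed, and put $\pi_n:=\pr\bigl(\sum_{j\le n}(\xi_j-\exn\xi_j)\ge yn\bigr)$. If $T$ is regularly varying with index less than $-1$, then $\pi_n\sim nT(yn)$ (see~\cite{BoBo08,DeDiSh08}). If $-\ln T$ is regularly varying with index in $(0,1)$, then $\ln\pi_n\sim\ln T(yn)$ (see~\cite{GaRaRe14}).

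Suppose that $G$ has one of these two properties. Given $\ep\in(0,1/2)$, choose $R$ with $\exn Y_1^R<\ep$. The tail of $Y_1^R$ coincides with $G(t)$ for large $t$. So the probability on the right-hand side of~\eqref{sumY} is at most $(1+o(1))nG((1-2\ep)n)$ in the first situation, and at most $G((1-2\ep)n)^{1+o(1)}$ in the second. The remainder term in~\eqref{sumY} is of smaller order in both. Comparing with~\eqref{lower2} and letting $\ep\to0$, we get $P_n\sim nG(n)$ and $\ln P_n\sim\ln G(n)$, respectively.

\medskip
\noindent
{\bf Case 2:} $0\le\ga<I$ and
\begin{align}
\label{Lgamma}
G(t+y)/G(t)\to e^{-\ga y}\quad\mbox{as }t\to\infty,\quad\mbox{for each }y\in\R .
\end{align}
Now an error $\ep n$ in the argument of $G$ is too large, and we will show that the jumps other than the largest one contribute only $o(1)$. By~\eqref{Lgamma}, $Q_n(n+y)\ge G(n+y)=e^{-\ga n+o(n)}$ for each fixed $y$. Call a sequence of events {\em negligible\/} if their probabilities are $O(e^{-\ga'n})$ for some $\ga'>\ga$. Fix $s<I$ and $\ep\in(0,1)$ with $(1-\ep)s>\ga$.

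For $x_0\le b\le x$ we have
\[
h(b)\ge\beta(b)u'(b)-u(\beta(b))=\beta(b)(u'(b)-z\ell(b))\ge(1-z)\beta(b)u'(b),
\]
while $\beta(b)=b/(zm(b))\ge b/m(x)$ by~\eqref{cond}. Thus
\begin{align}
\label{slope}
\frac{u'(b)}{h(b)}\le\frac{m(x)}{(1-z)b},\qquad x_0\le b\le x .
\end{align}

{\em Lower bound.} By~\eqref{local},
\begin{align*}
\pr\bigl(m(M_n)\ge n,\ M_n<m(M_n)^4\bigr)&\le n\sum_{k\ge n}\pr\bigl(Y\ge k,\ x_0\le X\le(k+1)^4\bigr)\\
&=O\Bigl(n\sum_{k\ge n}e^{-sk}\ln k\Bigr),
\end{align*}
so these events are negligible. If $m(M_n)\ge n$ and $M_n\ge m(M_n)^4$, then~\eqref{slope} with $x=M_n$ and $b=\beta(M_n)\ge M_n/m(M_n)$ gives $u'(b)/h(b)\le n^{-2}/(1-z)$. On $\{V_n\le Kn\}$, the last term in~\eqref{loss} is then $O(1/n)$. By~\eqref{Harris}, $P_n\ge(1-o(1))Q_n(n+y)$ for each $y>0$.

{\em Upper bound.} By~\eqref{negl}, the events $\{W_n\ge z,\ m(M_n)<(1-\ep)n\}$ are negligible. So are the events
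\[
\bigcup_{i\ne j}\bigl\{m(X_i)\ge(1-\ep)n,\ X_j\le X_i\le n^4X_j\bigr\},
\]
where $i,j\le n$: conditioning on $X_j$ and using~\eqref{local} bounds their probabilities by $n^2(1+4\ln n)K_se^{-s(1-\ep)n}$.

Suppose that none of these events occurs, that $W_n\ge z$, and that $m(M_n)<n$. Then all the jumps except the largest are less than $M_n/n^4$, so $\widehat b\le M_n$ for large $n$. By~\eqref{key}, also $\widehat b\ge M_n/n\ge z(1-\ep)\beta(M_n)\ge x_0$ for large~$n$. Hence~\eqref{slope} gives $u'(\widehat b)/h(\widehat b)\le n^2/((1-z)M_n)$. From~\eqref{key} and Lemma~\ref{lem_geom}(ii),\,(iii),
\[
n\le\sum_{j=1}^n\ph_{\widehat b}(X_j)\le m(M_n)+\frac1{z(1-z)n}.
\]
It follows that $P_n\le(1+o(1))Q_n(n-y)$ for each $y>0$.

The function $g\mapsto1-(1-g)^n$ is concave and vanishes at zero, so $Q_n(n-y)/Q_n(n+y)\le G(n-y)/G(n+y)\to e^{2\ga y}$. Letting $y\to0$, we obtain $P_n\sim Q_n(n)$.

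\medskip

The conclusions of this section are collected below.

\begin{theo}
\label{thm_exact}
Let $u$ be superlinear, $z\in(0,1)$, and let~\eqref{cond} hold. Then, as $n\to\infty${\rm :}

\smallskip
{\rm (i)} if $z>z^*$ and $G$ is regularly varying with index less than $-1$, then $P_n\sim nG(n);$

{\rm (ii)} if $z>z^*$ and $-\ln G$ is regularly varying with index in $(0,1)$, then $\ln P_n\sim\ln G(n);$

{\rm (iii)} if $\ga<-J_z$ and~\eqref{Lgamma} holds, then $P_n\sim1-(1-G(n))^n;$ for $\ga>0$ this means that $P_n\sim nG(n)$.
\end{theo}

\section{On two nearly linear normalizers}
\label{Sect_6}

First let $u(x)=|x|\ln(1+|x|)$. Then $\beta(x)=(1+x)^z-1$, and $m(x)\sim x^{1-z}/z$ is increasing. Condition~\eqref{test} is met, so~\eqref{Shao} always holds. By Theorem~\ref{thm_log}(iii), the limit is negative exactly when $z>z^*$ and $\exn\exp\{s(X^+)^{1-z}\}<\infty$ for some $s>0$.

For heavier tails, the very speed of decay depends on the level. Let $X\ge0$ and $z>z^*$. By Theorem~\ref{thm_exact},
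\begin{align*}
P_n&\sim n(zn)^{-r/(1-z)}&&\mbox{if }\ \pr(X\ge x)\sim x^{-r},\ \ r>1-z,\\
\ln P_n&\sim-(zn)^{r/(1-z)}&&\mbox{if }\ \ln\pr(X\ge x)\sim-x^{r},\ \ 0<r<1-z .
\end{align*}
If $\pr(X\ge x)\sim x^{-r}$ with $0<r<1-z$, then $z^*=0$, and yet $P_n\to1$ by~\eqref{lower2}.

\medskip

Now let $a>0$ and $f(y):=ay/\ln\ln y$. Let $u$ be even, with $\ell(x)=e^{f(\ln x)}$ for $x\ge\bar x$ and $\ell(x)=\ell(\bar x)$ for $0<x\le\bar x$, so that $u(x)=|x|^{1+a/\ln\ln\ln|x|}$ for $|x|\ge\bar x$. We have
\[
f'(y)=\frac{a}{\ln\ln y}\Bigl(1-\frac1{\ln y\,\ln\ln y}\Bigr),\qquad
f''(y)\sim-\frac{a}{y\ln y\,(\ln\ln y)^2}.
\]
For $x\ge\bar x$, $u'=\ell\,(1+f')$ and $xu''=\ell\,(f'+f'^2+f'')$, the derivatives of $f$ being taken at $\ln x$. Hence $u$ is a normalizer if $\bar x$ is large. As $f$ is eventually concave, $m$ is non-decreasing for a large enough~$x_0$.

With $y=\ln x$, the number $w:=\ln(x/\beta(x))$ solves $f(y)-f(y-w)=\ln(1/z)$. Concavity gives $w\le\ln(1/z)/f'(y)=O(\ln\ln y)$, and the mean value theorem then yields $w=\kappa\ln\ln y+O(1/\ln y)$, where $\kappa:=a^{-1}\ln(1/z)$. Therefore
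\begin{align}
\label{m_ex}
m(x)=z^{-1}(\ln\ln x)^{\kappa}\bigl(1+O(1/\ln\ln x)\bigr).
\end{align}
So $m$ is unbounded, and the integral in~\eqref{test} takes the form
\[
\int^\infty\exp\bigl\{-(1+o(1))\,\de z^{-1}(\ln y)^\kappa\bigr\}\,dy .
\]
It is finite for all $\de>0$ if and only if $\kappa>1$. By Theorem~\ref{thm_test}, {\em formula~\eqref{Shao} holds for all distributions if and only if $z<e^{-a}$.}

Finally, let $z>e^{-a}$, so that $\kappa<1$, and fix any $\ga\in(0,\infty)$. Let
\[
\pr(X\ge x)=C\exp\{-\ga z^{-1}(\ln\ln x)^\kappa\},\qquad x\ge x_*,
\]
where $x_*$ is large and $C$ is determined by $\pr(X\ge x_*)=1$. By~\eqref{m_ex}, $m(x)=z^{-1}(\ln\ln x)^\kappa+o(1)$. Hence $G(t)\sim Ce^{-\ga t}$, so that $\ga$ agrees with~\eqref{gamma} and~\eqref{Lgamma} holds.

We check that $I>\ga$. For large $x_*$, the density of $\ln X$ at $y$ is at most $1/y$. As $b\to\infty$, split the values $v$ of $X$ into three ranges. If $v\le b/\ln b$, then $\ph_b(v)\le o(1)$, because $u'(b)/h(b)=O(b^{-1}\ln\ln\ln b)$. If $v\ge b\ln b$, then $\ph_b(v)<0$, because $\ell(b\ln b)/u'(b)\to\infty$. The range in between has probability $O(\ln\ln b/\ln b)$, and on it $\ph_b\le m(b\ln b)=o(\ln\ln b)$. Consequently, $\exn e^{(\ga+1)\ph_b(X)}\le2$ for all $b\ge b_1$, where $b_1$ does not depend on $x_*$.

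Take $x_*\ge b_1$. A point $\bal\in C_z$ with $\La(\bal)<\infty$ has $\al_1\ge x_*$, and $\Phi_b(\bal)\ge1$ for $b=\al_1/z\ge b_1$. So $I\ge\ga+1-\ln2>\ga$, and Theorem~\ref{thm_exact}(iii) gives
\[
\pr(W_n\ge z)\sim Cne^{-\ga n},\qquad n\to\infty .
\]
Here the decay is exponential, but its rate is not the one in~\eqref{Shao}, and the factor in front of the exponential is of order $n$, in contrast to the order $n^{-1/2}$ found in~\cite{Bo25} for powers.

\end{document}
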